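\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}_n}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\oG}{\overline{G}}
\newcommand{\uG}{\underline{G}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds on Individual-Level Causal Effects under Hidden Confounding without Overlap: Coverage and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional average treatment effect (CATE) may be unknown because similar individuals are missing from the data, because overlap fails, or because confounders are hidden. The convergence theorem of Jesson et al.\ (2021) covers the last reason only. We prove a theorem that covers all three. Given a bound $\Gamma$ on hidden confounding and a Lipschitz bound $L$ on the potential-outcome distribution functions, we find the sharp CATE interval at every covariate value. It is given by shortest paths, and it can be narrower by an arbitrarily large factor than the intervals obtained from the known pointwise sharp bounds. We construct a polynomial-time estimator that covers this interval in finite samples and converges to it almost surely, uniformly in the covariates. Neither overlap, nor outcome densities, nor consistent nuisance models are assumed. For $\beta$-H\"older observed laws of dimension $D$ that satisfy the two bounds with some slack, we determine the minimax exponent. It is $\beta/(2\beta+D+1)$ for known supports and $\beta/\max\{2\beta+D+1,(1+\beta)D\}$ for unknown supports.
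\end{abstract}

\section{Introduction}

Should a clinic offer a drug to a patient who resembles nobody in its records? What if similar patients exist, but all of them were treated? What if the doctors who chose the treatments knew something that the records do not show? Jesson, Mindermann, Gal and Shalit \cite{jesson} call these three difficulties \textbf{insufficient similarity}, \textbf{insufficient overlap} and \textbf{insufficient context}. They propose to report a single interval of CATE values that reflects all three.

Their Theorem 1 addresses context. It shows that a plug-in estimator converges in probability to the bounds of Kallus, Mao and Zhou \cite{kmz} for the marginal sensitivity model of Tan \cite{tan}. It assumes that the individual is represented in the data, that overlap holds, and that the fitted models are consistent. For similarity and overlap the interval is widened by two ensemble standard deviations, and this step has no guarantee.

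Later work has improved the treatment of context. Dorn and Guo \cite{dg} showed that bounds of this type omit a constraint of the model and are generally not sharp. Sharp conditional bounds are given in \cite{dgk,frauen}, and the B-Learner \cite{blearner} estimates them at quasi-oracle rates. These bounds require overlap and treat each covariate value separately. A second line of work uses Lipschitz continuity in place of overlap \cite{ak,benmichael,khan,koo}. The closest of these papers, by Khan, Saveski and Ugander \cite{khan}, obtains sharp bounds without confounding as a Lipschitz envelope of the regression function, and estimates them at the regression rate $n^{-1/(d+2)}$ up to logarithms. Confounding and poor overlap are considered together in \cite{boot}, through a bootstrap for average effects, and by Zhang \cite{zhang}, who finds sharp bounds under smoothness in a continuous treatment.

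We combine the marginal sensitivity model with a Lipschitz bound in the covariates and solve the resulting problem. Section \ref{sec:bounds} identifies the sharp CATE interval everywhere, including off the support. Section \ref{sec:compute} constructs an estimator. Section \ref{sec:tight} proves that it has finite-sample coverage and converges uniformly to the sharp interval. Of the five hypotheses of \cite[Theorem 1]{jesson}, only boundedness of the outcome is kept. The price is a second sensitivity parameter, $L$. Section \ref{sec:rates} determines the minimax exponent. Even under perfect overlap, it is that of regression in one dimension more than the covariates have. Section \ref{sec:example} shows that combining the two earlier lines of work directly can lose an unbounded factor in width.

\section{Sources of Ignorance and the Identified Set}

We observe $n$ independent copies of $(X,T,Y)\sim P$, where $T\in\{0,1\}$ and $Y=Y^T$. The potential outcomes $Y^0,Y^1$ lie in $[0,1]$. The covariates lie in a compact metric space $(\cX,\rho)$ of diameter at most one. Write
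\[
e_t(x)=P(T=t\mid X=x),\quad F_t(x,y)=P(Y\le y\mid X=x,T=t),\quad \nu_t(B)=P(X\in B,T=t),
\]
and let $\cS_t$ be the support of $\nu_t$. Similarity fails outside $\cS_0\cup\cS_1$, and overlap fails where some $e_t$ vanishes. The two supports may be disjoint.

Let $G_t(x,\cdot)$ be the distribution function of $Y^t$ for an individual with covariates $x$, whether or not such individuals occur in the study. For an interval $I=(y,y']$ and any function $G$, put
\[
G(x,I)=G(x,y')-G(x,y),\qquad \mu_G(x)=\int_0^1(1-G(x,y))\,dy .
\]
The CATE is $\tau(x)=\mu_{G_1}(x)-\mu_{G_0}(x)$. Two parameters, $\Gamma\ge1$ and $0\le L<\infty$, limit our ignorance.
\begin{enumerate}
\item \textbf{Context.} With $a(e)=e+(1-e)/\Gamma$ and $b(e)=e+(1-e)\Gamma$, almost surely
\[
\frac{e_t(X)}{b(e_t(X))}\le P(T=t\mid X,Y^t)\le\frac{e_t(X)}{a(e_t(X))},\qquad t=0,1.
\]
This is the odds-ratio bound used in \cite{kmz,jesson}, written so that $e_t\in\{0,1\}$ is allowed.
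\item \textbf{Similarity and overlap.} $|G_t(x,y)-G_t(x',y)|\le L\rho(x,x')$ for all $x,x',y,t$.
\end{enumerate}
The second condition restricts only the potential outcomes. The propensity score and the observed outcome law may be discontinuous. Some condition of this kind is needed, since otherwise $G_t(x,\cdot)$ could be changed at will at any $x$ of probability zero.

The \emph{sharp interval} $\cT(x)=\cT(x;\Gamma,L)$ is the set of values of $\tau(x)$ over all models that satisfy both conditions and reproduce $P$. We call $(\Gamma,L)$ \emph{compatible} with $P$ if such a model exists.

\section{Proposed Method}

\subsection{Preliminaries}

By Bayes' rule, $e_t(x)F_t(x,dy)=P(T=t\mid X=x,Y^t=y)\,G_t(x,dy)$. The first condition therefore says that, for $\nu_t$-almost every $x$, the function $G=G_t$ satisfies
\begin{equation}\label{eq:msm}
a(e_t(x))\,F_t(x,I)\le G(x,I)\le b(e_t(x))\,F_t(x,I)\qquad\text{for all }I .
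\end{equation}
At a single $x$, the largest and smallest distribution functions allowed by \eqref{eq:msm} are
\begin{equation}\label{eq:psi}
\Psi_{e_t(x)}(F_t(x,y))\quad\text{and}\quad 1-\Psi_{e_t(x)}(1-F_t(x,y)),\qquad \Psi_e(u)=\min\{b(e)u,\;1-a(e)(1-u)\}.
\end{equation}
They give the pointwise sharp interval $\cT^{\rm pt}(x)$ of \cite{dg,dgk,blearner}. The interval $\cT^{\rm w}(x)$ of \cite{kmz,jesson} instead optimizes $\int yw\,dF_t/\int w\,dF_t$ over all weights with $a(e_t)\le e_tw\le b(e_t)$. Each solution of \eqref{eq:msm} supplies such a weight, namely $w=e_t^{-1}dG/dF_t$. Hence, at almost every $x$ with $0<e_1(x)<1$,
\[
\cT(x)\subseteq\cT^{\rm pt}(x)\subseteq\cT^{\rm w}(x).
\]

A \emph{profile} is a function $G:\cX\times\R\to[0,1]$ that is $L$-Lipschitz in $x$, non-decreasing in $y$, zero for $y<0$ and one for $y\ge1$. Its right-continuous version $G^+(x,y)=G(x,y+)$ is a profile with the same mean. Let $\cG_t$ be the set of right-continuous profiles that satisfy \eqref{eq:msm} for $\nu_t$-almost every $x$.

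Fix nested finite Borel partitions $\Pi_0,\Pi_1,\dots$ of $\cX$ such that the cells of $\Pi_j$ have diameter at most $2^{-j}$. On $[0,1]^d$ with the maximum norm we use dyadic cubes. The diameter of a set $B$ is written $r_B$.

\subsection{Sharp Bounds for Fixed $\Gamma$ and $L$}\label{sec:bounds}

Our first observation is that the sensitivity model survives the pooling of nearby individuals, however much their propensities differ. Fix $t$. For $\nu_t(B)>0$ let $e_B=P(T=t\mid X\in B)$ and $F_B(I)=P(Y\in I\mid X\in B,T=t)$. Every $G\in\cG_t$ satisfies, for all $z\in B$ and all $I$,
\begin{equation}\label{eq:pool}
a(e_B)F_B(I)-2Lr_B\le G(z,I)\le b(e_B)F_B(I)+2Lr_B .
\end{equation}
Conversely, these inequalities at one point of each cell imply \eqref{eq:msm} (Lemma \ref{lem:pool} in the Appendix). They involve only probabilities of events, so no nuisance function has to be learned.

Our second observation is that each restriction bounds a difference of two values of $G$. Such systems are classically solved by shortest paths \cite[Section 24.4]{clrs}. Consider any family of constraints $w^-\le G(z,(y,y'])\le w^+$ at points $z$ of a set $Z\subseteq\cX$. Form a directed graph on $Z\times\R$ with the following edges:
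\begin{itemize}
\item horizontal edges $(z,y)\to(z',y)$ of cost $L\rho(z,z')$;
\item vertical edges $(z,y')\to(z,y)$ of cost $0$, for $y<y'$;
\item for each constraint, vertical edges $(z,y)\to(z,y')$ of cost $w^+$ and $(z,y')\to(z,y)$ of cost $-w^-$.
\end{itemize}
Vertices with $y<0$ have label $0$, and vertices with $y\ge1$ have label $1$. Optimizing over labelled vertices $p'$ and finite paths, define
\begin{equation}\label{eq:paths}
U(p)=\inf\{\operatorname{label}(p')+\operatorname{cost}(p'\rightsquigarrow p)\},\qquad
V(p)=\sup\{\operatorname{label}(p')-\operatorname{cost}(p\rightsquigarrow p')\}.
\end{equation}
For $0\le y<1$, extend these functions to all $x$ by McShane's formulas \cite{mcshane}:
\begin{equation}\label{eq:extend}
U(x,y)=1\wedge\inf_{z\in Z}\{U(z,y)+L\rho(x,z)\},\qquad V(x,y)=0\vee\sup_{z\in Z}\{V(z,y)-L\rho(x,z)\}.
\end{equation}
For other $y$, both equal the label.

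\begin{theorem}\label{th:id}
The pair $(\Gamma,L)$ is compatible with $P$ if and only if $\cG_0$ and $\cG_1$ are non-empty. In that case, impose \eqref{eq:pool} at one point of each cell of positive $\nu_t$-mass in each $\Pi_j$, and form $U,V$. Then $\oG_t=U^+$ and $\uG_t=V^+$ are the largest and smallest elements of $\cG_t$, and for every $x\in\cX$
\begin{equation}\label{eq:interval}
\cT(x)=[\underline\tau(x),\overline\tau(x)]=\big[\mu_{\oG_1}(x)-\mu_{\uG_0}(x),\;\mu_{\uG_1}(x)-\mu_{\oG_0}(x)\big].
\end{equation}
Each endpoint is attained at all $x$ at once by a single model.
\end{theorem}

The proof is in Appendix \ref{app:id}.

\subsection{Computing the Interval Estimator}\label{sec:compute}

We replace the probabilities in \eqref{eq:pool} by confidence limits at all scales, as is done for shape-restricted confidence bands \cite{dumbgen}. Fix $\delta\in(0,1/2]$ and an arm $t$.

The \emph{anchors} are the covariates of the observations in arm $t$, together with any finite set of points known to lie in $\cS_t$. For $0\le j\le\log_2n$, an anchor has two \emph{pools} of level $j$: its cell in $\Pi_j$, and the closed $2^{-j}$-neighbourhood of that cell. Suppose a pool $B$ of level $j$ contains $N_B\ge1$ observations from arm $t$. Let $\widehat e_B$ and $\widehat F_B$ be the empirical versions of $e_B$ and $F_B$, and put
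\begin{gather*}
\lambda_j=\log\frac{4|\Pi_j|(n+1)^5}{\delta},\qquad \sigma_B=2\sqrt{\lambda_j/N_B},\qquad e_B^-=(\widehat e_B-\sigma_B)_+,\\
w_B^-(I)=a(e_B^-)\Big(\sqrt{\widehat F_B(I)}-\sigma_B\Big)_+^2,\qquad w_B^+(I)=b(e_B^-)\Big(\sqrt{\widehat F_B(I)}+\sigma_B\Big)^2 .
\end{gather*}
Let $\hG_t$ be the set of profiles such that, for every anchor $z$, each of its pools with $N_B\ge1$, and all $I$,
\begin{equation}\label{eq:est}
w_B^-(I)-2Lr_B\le G(z,I)\le w_B^+(I)+2Lr_B .
\end{equation}
The estimator $\hT(x)$ is \eqref{eq:interval} evaluated at the largest and smallest elements of $\hG_0$ and $\hG_1$. It is empty if either set is empty.

The computation is finite. Cut $\R$ at $0$, $1$ and the observed outcomes into at most $n+3$ left-closed pieces. The limits $w^\pm_B((y,y'])$ depend only on the pieces containing $y$ and $y'$, and $w_B^-=0$ when these pieces coincide. So a feasible profile stays feasible when it is replaced, on each piece, by its value at any one point of that piece. It follows that the extreme profiles are constant on pieces. The graph thus needs only $n+3$ vertices per anchor. The Bellman--Ford algorithm computes \eqref{eq:paths}, or detects infeasibility, in polynomial time. Formula \eqref{eq:extend} then answers any query $x$.

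\subsection{Tightness of Bounds}\label{sec:tight}

For two intervals, $d_H$ denotes the larger of the distances between corresponding endpoints.

\begin{theorem}\label{th:main}
Let $P$ be any law on $\cX\times\{0,1\}\times[0,1]$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, we have $\cT(x;\Gamma,L)\subseteq\hT(x;\Gamma,L)$ simultaneously for all $n$, $x$, $\Gamma$ and $L$.
\item[(b)] Almost surely, for every compatible $(\Gamma,L)$,
\[
\sup_{x\in\cX}d_H\big(\hT(x;\Gamma,L),\cT(x;\Gamma,L)\big)\longrightarrow0,
\]
and for every incompatible $(\Gamma,L)$ the estimator is empty for all large $n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:est}. By (a), one may choose $\Gamma$, $L$ and the sample size after looking at the data. Suppose a recommendation is deferred whenever $0\in\hT(x)$. If the two conditions hold, then with probability at least $1-\delta$ no recommendation ever has the wrong sign. By (b), deferral eventually stops for every individual with $0\notin\cT(x)$.

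Theorem 1 of \cite{jesson} involves no $L$. Without $L$ the sharp target is $\cT^{\rm pt}$, and a routine argument gives consistency with no hypotheses on fitted models. We record it so that this case is also covered.

\begin{proposition}\label{prop:inf}
Let $j_n\to\infty$ with $|\Pi_{j_n}|/n\to0$, and let $X$ be a new draw. Insert into \eqref{eq:psi} the values $\widehat e_B,\widehat F_B$ for the cell $B\in\Pi_{j_n}$ containing $X$. For every $P$, on the event $0<e_1(X)<1$, the resulting endpoints converge in probability to those of $\cT^{\rm pt}(X)$.
\end{proposition}

\subsection{Rates of Convergence}\label{sec:rates}

For rates we assume that the observed law is regular. If it is H\"older with known constants $M$ and $\beta\in(0,1]$, in the sense of (i) below, we add to \eqref{eq:est} the constraints
\begin{equation}\label{eq:est2}
\theta_B^{-1}w_B^-(I)\le G(z,I)\le\theta_B\,w_B^+(I),\qquad\theta_B=\exp(\Gamma Mr_B^\beta).
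\end{equation}
The algorithm is unchanged. When the supports are \emph{known}, we include a $(1/n)$-net of $\cS_t$ among the anchors.

\begin{theorem}\label{th:rate}
Let $|\Pi_j|\le2^{dj}$ for all $j$. Suppose that, for $t=0,1$ and constants $c,D,s>0$,
\begin{enumerate}
\item[i.] $|e_t(z)-e_t(z')|\le M\rho(z,z')^\beta$ on the support of $X$, and $F_t(z,I)\le\exp(M\rho(z,z')^\beta)F_t(z',I)$ for all $z,z'\in\cS_t$ and all $I$;
\item[ii.] every closed ball of radius $u\le1$ centred in $\cS_t$ has $\nu_t$-mass at least $cu^D$;
\item[iii.] $\Gamma-s\ge1$, $L-s\ge0$, and $(\Gamma-s,L-s)$ is compatible with $P$.
\end{enumerate}
Then the estimator defined by \eqref{eq:est} and \eqref{eq:est2} still satisfies Theorem \ref{th:main}(a). For each $n\ge2$, with probability at least $1-2\delta$,
\[
\sup_{x\in\cX}d_H\big(\hT(x),\cT(x)\big)\le C\log n\,\Big(\frac{\log(n/\delta)}{n}\Big)^{\kappa},
\]
where $C$ depends only on $\Gamma,L,M,\beta,c,D,s,d$, and
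\[
\kappa=\frac{\beta}{2\beta+D+1}\ \text{ for known supports},\qquad
\kappa=\frac{\beta}{\max\{2\beta+D+1,\,(1+\beta)D\}}\ \text{ otherwise}.
\]
\end{theorem}

Overlap is still not required. Assumption (ii) allows disjoint supports and propensities that vanish polynomially. The exponent depends on the intrinsic dimension $D$ and not on the ambient dimension $d$, and the estimator does not use $c$, $D$ or $s$. Both exponents are optimal.

\begin{theorem}\label{th:lower}
Let $\cX=[0,1]^d$ with the maximum norm, and let $x_0$ be its centre. Fix $\Gamma>1$, $L>0$ and $\beta\in(0,1]$. There are $M,s>0$ for which the following holds. Let $\mathcal P$ be the class of laws satisfying (i)--(iii) with $D=d$ and $c=1/2$. Let $\mathcal P_0\subset\mathcal P$ consist of those with $X$ uniform and $e_1=1/2$. Write
\[
\mathcal R_n(\mathcal Q)=\inf_{\widehat\tau}\sup_{P\in\mathcal Q}\E_P|\widehat\tau-\underline\tau(x_0)| .
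\]
\begin{enumerate}
\item[(a)] For $d\ge2$ there is $c'>0$ such that $\mathcal R_n(\mathcal P_0)\ge c'n^{-\beta/(2\beta+d+1)}$ for large $n$. For $d=1$ the same holds with $n\log^2n$ in place of $n$.
\item[(b)] For $d\ge2$ and every $\gamma>0$, we have $\mathcal R_n(\mathcal P)\ge n^{-\beta/((1+\beta)d)-\gamma}$ for large $n$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:rate} and \ref{app:lower}. Taking $\delta=1/n$ in Theorem \ref{th:rate}, we conclude that
\[
\mathcal R_n(\mathcal P_0)=n^{-\beta/(2\beta+d+1)+o(1)},\qquad \mathcal R_n(\mathcal P)=n^{-\beta/\max\{2\beta+d+1,\,(1+\beta)d\}+o(1)} .
\]
The additional dimension is that of the outcome. A shortest path may use a different neighbourhood of covariates for each thin slice of outcomes, so the bound depends on local features of $P$ in $\cX\times[0,1]$. The second regime begins at $d>2+1/\beta$. There the main difficulty is to learn at which covariate values a path is allowed to stop.

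\section{An Example}\label{sec:example}

A direct way to combine the earlier results is to compute the pointwise sharp bounds and pass them between covariate values by a Lipschitz envelope. This can be far from sharp.

Let $X$ take two values $z,z'$ with $L\rho(z,z')=k^{-2}$. Take $e_1=1/2$ and $\Gamma=3$, so that $a=2/3$ and $b=2$. Split $[0,1]$ into $2k$ equal pieces. The density of treated outcomes alternates between $1/2$ and $3/2$ at $z$, and in the opposite order at $z'$. The uniform distribution satisfies \eqref{eq:msm} at both points, so $\cG_1$ is non-empty.

For uniform outcomes, \eqref{eq:psi} bounds the mean by $[3/8,5/8]$. Both observed distribution functions are within $1/(4k)$ of uniform, and $\Psi_{1/2}$ is $2$-Lipschitz. So the pointwise sharp intervals for $\mu_{G_1}$ at $z$ and $z'$, and hence their envelope, contain
\[
\Big[\tfrac38+\tfrac1{2k},\ \tfrac58-\tfrac1{2k}\Big].
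\]

Now consider a path that climbs through each piece at the point where the density is $1/2$. It pays $b/2=1$ per unit length and changes points at most $2k$ times, so $\oG_1\le y+2/k$. A path that descends where the density is $3/2$ gives $\uG_1\ge y-2/k$. The sharp interval for $\mu_{G_1}$ therefore lies in
\[
\Big[\tfrac12-\tfrac2k,\ \tfrac12+\tfrac2k\Big].
\]
Its width tends to zero, while that of the envelope tends to $1/4$. If all control outcomes are zero, the same holds for the CATE.

\section{Conclusion}

With a bound on confounding and a bound on variation across individuals, the three sources of ignorance determine one sharp interval. It can be covered in finite samples and learned uniformly for every compatible observed law, and we have found the minimax exponents for H\"older laws. Three limits remain. The analyst must supply the metric and $L$, and the data can refute these choices but cannot confirm them. The optimal rates use known $M$ and $\beta\le1$. Finally, the upper and lower bounds agree up to logarithms for known supports, and only up to $n^{o(1)}$ in the second regime.

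\begin{thebibliography}{99}\small
\bibitem{maze} E.~Arias-Castro, E.~J.~Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 2008.
\bibitem{ak} T.~B.~Armstrong and M.~Koles\'ar. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 2021.
\bibitem{benmichael} E.~Ben-Michael, D.~J.~Greiner, K.~Imai and Z.~Jiang. Safe policy learning through extrapolation: application to pre-trial risk assessment. arXiv:2109.11679, 2021.
\bibitem{bpp} I.~Benjamini, R.~Pemantle and Y.~Peres. Unpredictable paths and percolation. \emph{Ann. Probab.} 26, 1998.
\bibitem{clrs} T.~H.~Cormen, C.~E.~Leiserson, R.~L.~Rivest and C.~Stein. \emph{Introduction to Algorithms}, 3rd edition. MIT Press, 2009.
\bibitem{dg} J.~Dorn and K.~Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.} 118, 2023.
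\bibitem{dgk} J.~Dorn, K.~Guo and N.~Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{J. Amer. Statist. Assoc.} 120, 2025.
\bibitem{dumbgen} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 2003.
\bibitem{frauen} D.~Frauen, V.~Melnychuk and S.~Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. \emph{NeurIPS}, 2023.
\bibitem{hm} O.~H\"aggstr\"om and E.~Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. \emph{Ann. Probab.} 26, 1998.
\bibitem{jesson} A.~Jesson, S.~Mindermann, Y.~Gal and U.~Shalit. Quantifying ignorance in individual-level causal-effect estimates under hidden confounding. \emph{ICML}, 2021.
\bibitem{kmz} N.~Kallus, X.~Mao and A.~Zhou. Interval estimation of individual-level causal effects under unobserved confounding. \emph{AISTATS}, 2019.
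\bibitem{khan} S.~Khan, M.~Saveski and J.~Ugander. Off-policy evaluation beyond overlap: partial identification through smoothness. arXiv:2305.11812, 2024.
\bibitem{koo} T.~Koo, E.~A.~Stuart, K.~E.~Rudolph and C.~H.~Miles. Causal effects of modified treatment policies under positivity violations: partial identification and inference. arXiv:2608.23971, 2026.
\bibitem{mcshane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{blearner} M.~Oprescu, J.~Dorn, M.~Ghoummaid, A.~Jesson, N.~Kallus and U.~Shalit. B-Learner: quasi-oracle bounds on heterogeneous causal effects under hidden confounding. \emph{ICML}, 2023.
\bibitem{boot} \emph{Robust sensitivity analysis via augmented percentile bootstrap under simultaneous violations of unconfoundedness and overlap.} arXiv:2509.13169, 2025.
\bibitem{tan} Z.~Tan. A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101, 2006.
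\bibitem{wy} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019.
\bibitem{zhang} J.~Zhang. Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278, 2026.
\end{thebibliography}

\appendix

\section{The Sharp Interval}\label{app:id}

We omit the index $t$ when the arm is fixed.

\begin{lemma}\label{lem:pool}
(a) Every $G\in\cG_t$ satisfies \eqref{eq:pool} for every Borel set $B$ with $\nu_t(B)>0$ and every $z\in B$.

(b) If a profile $G$ satisfies \eqref{eq:pool} at one point $z_B$ of every cell $B\in\bigcup_j\Pi_j$ with $\nu_t(B)>0$, then $G^+\in\cG_t$.
\end{lemma}

\begin{proof}
(a) On $[0,1]$ the function $l(e)=e/b(e)$ is convex and $u(e)=e/a(e)$ is concave. For almost every $x$, including those with $e(x)=0$, \eqref{eq:msm} gives
\[
l(e(x))\,G(x,I)\le e(x)F(x,I)\le u(e(x))\,G(x,I).
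\]
For $x\in B$ we have $|G(x,I)-G(z,I)|\le2Lr_B$. Averaging over $X$ given $X\in B$ and using Jensen's inequality, we obtain
\[
l(e_B)\,(G(z,I)-2Lr_B)_+\le e_BF_B(I)\le u(e_B)\,(G(z,I)+2Lr_B).
\]
As $e_B>0$, this implies \eqref{eq:pool}.

(b) Let $B_j$ be the cell of $\Pi_j$ containing $x$. The partitions generate the Borel sets. By martingale convergence, for $\nu_t$-almost every $x$ we have $e_{B_j}\to e(x)$ and $F_{B_j}(I)\to F(x,I)$ for all $I$ with rational endpoints. Also $G(z_{B_j},I)\to G(x,I)$. So \eqref{eq:msm} holds for these intervals. Letting the endpoints decrease to arbitrary real numbers gives \eqref{eq:msm} for $G^+$.
\end{proof}

\begin{lemma}\label{lem:path}
If some profile satisfies a family of constraints as in Section \ref{sec:bounds}, then $U$ and $V$ are the largest and the smallest profiles that do.
\end{lemma}

\begin{proof}
A profile $G$ is feasible exactly when $G(p')-G(p)$ is at most the cost of every edge $p\to p'$. Summing along paths gives $G\le U$ on $Z\times\R$. With the path of length zero, this shows that $U$ equals the label at labelled vertices. Appending an edge to a path shows that $U$ satisfies every edge inequality. So on $Z\times\R$ it is monotone in $y$, lies in $[0,1]$, is $L$-Lipschitz in $z$, and satisfies the constraints. Formula \eqref{eq:extend} keeps its values on $Z$ and defines a profile. This profile dominates $G$, because $G(x,y)\le G(z,y)+L\rho(x,z)$. For $V$, prepend an edge instead.
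\end{proof}

\begin{proof}[Proof of Theorem \ref{th:id}]
Every model has $G_t\in\cG_t$. Conversely, take any $G_0\in\cG_0$ and $G_1\in\cG_1$, and draw $(X,T)$ as under $P$. Given $X=x$ and $T=t$, draw $Y^t$ from $F_t(x,\cdot)$, and independently draw $Y^{1-t}$ from
\[
\frac{G_{1-t}(x,\cdot)-e_{1-t}(x)F_{1-t}(x,\cdot)}{e_t(x)} .
\]
This is a distribution function by \eqref{eq:msm} and $a(e)\ge e$. The resulting law reproduces $P$, and $Y^t$ has conditional distribution function $G_t$. By Bayes' rule and \eqref{eq:msm}, it satisfies the sensitivity model. So the attainable pairs $(G_0,G_1)$ form exactly the convex set $\cG_0\times\cG_1$.

By Lemmas \ref{lem:pool}(a) and \ref{lem:path}, every $G\in\cG_t$ satisfies $V\le G\le U$, and hence $V^+\le G\le U^+$. By Lemma \ref{lem:pool}(b), both $V^+$ and $U^+$ lie in $\cG_t$. Since $\mu_G(x)$ is affine and decreasing in $G$, the theorem follows.
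\end{proof}

\section{The Interval Estimator}\label{app:est}

Let $E_n$ be the event that, for both arms, all pools with $N_B\ge1$, and all $I$,
\[
|\widehat e_B-e_B|\le\sigma_B,\qquad\Big|\sqrt{\widehat F_B(I)}-\sqrt{F_B(I)}\Big|\le\sigma_B .
\]
We ignore the null event that an observation from arm $t$ falls outside $\cS_t$ or in a pool with $\nu_t(B)=0$.

\begin{lemma}\label{lem:conc}
$P(E_n^c)\le\delta/(n+1)^2$.
\end{lemma}

\begin{proof}
Fix an arm and a set $B$ that is a cell of level $j$ or the neighbourhood of one. Condition on which observations have $X\in B$ and $T=t$. Their $N=N_B$ outcomes are independent with law $F_B$. By the quantile transform it suffices to treat uniform outcomes.

There are $N(N+1)/2$ non-empty intervals with endpoints in $\{0,1/N,\dots,1\}$. For each, Chernoff's bound and the Bernoulli inequality $\mathrm{KL}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$ show that the square roots differ by more than $\sqrt{\lambda_j/N}$ with probability at most $2\exp(-\lambda_j)$. Any other interval lies between two grid intervals, possibly empty, whose lengths are within $2/N$ of its own. This adds at most $\sqrt{2/N}\le\sqrt{\lambda_j/N}$ to the difference.

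Next condition only on which observations have $X\in B$. There are at least $N_B$ of them, so by Hoeffding's inequality the bound on $\widehat e_B$ fails with probability at most $2\exp(-\lambda_j)$. The total for this arm and set is at most $(n+1)^2\exp(-\lambda_j)$. Sum over the $4|\Pi_j|$ choices at each of at most $n+1$ levels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) The function $a$ is non-decreasing and $b$ is non-increasing. On $E_n$ we therefore have
\begin{equation}\label{eq:cover}
w_B^-(I)\le a(e_B)F_B(I),\qquad b(e_B)F_B(I)\le w_B^+(I).
\end{equation}
Lemma \ref{lem:pool}(a) gives $\cG_t\subseteq\hG_t$, and so $\cT(x)\subseteq\hT(x)$ for all $x$. The events $E_n$ do not depend on $(\Gamma,L)$, and $\sum_nP(E_n^c)\le\delta$.

(b) Almost surely, $E_n$ holds for all large $n$, and $N_B/n\to\nu_t(B)$ for every cell and arm. Work on this event and fix $\Gamma$, $L$ and $t$.

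Take profiles $G_n\in\hG_t$ along any infinite sequence of sample sizes. Apply Helly's selection theorem at a countable dense set of $x$. By the Lipschitz bound, a subsequence converges at every $(x,y)$ to a profile $G$. For a cell $B$ with $\nu_t(B)>0$, let $z_B$ be the covariate of the first observation from arm $t$ in $B$. It is an anchor for all large $n$, and $\sigma_B\to0$. Passing to the limit in \eqref{eq:est} gives \eqref{eq:pool} at $z_B$. By Lemma \ref{lem:pool}(b), $G^+\in\cG_t$.

In particular, if $\cG_t$ is empty then $\hG_t$ is eventually empty. Otherwise let $G_n$ be the largest element of $\hG_t$, so that $G_n\ge\oG_t$ eventually. Each subsequential limit has $G\ge\oG_t\ge G^+$, and so has mean $\mu_{\oG_t}$. By dominated convergence, $\mu_{G_n}\to\mu_{\oG_t}$ pointwise. These functions are $L$-Lipschitz on a compact space, so the convergence is uniform. For the smallest elements each limit has $G\le\uG_t\le G^+$, and the same conclusion follows.
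\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inf}]
Let $A$ be $\{T=t\}$ or $\{T=t,Y\le y\}$. In a cell $B$ with $n_B$ observations, the frequency of $A$ estimates $P(A\mid X\in B)$ with mean squared error at most $2/(n_B+1)$. Here an empty frequency is set to zero. Averaged over $n_B$ and over the cell of $X$, this error is at most $2|\Pi_{j_n}|/n$. By martingale convergence, the frequency tends to $P(A\mid X)$ in probability. Hence $\widehat e_B\to e_t(X)$ and $\widehat F_B(y)\to F_t(X,y)$ in probability on the stated event. Since $\Psi_e(u)$ is bounded and continuous in $(e,u)$, integration over $y$ finishes the proof.
\end{proof}

\section{Upper Bound on the Rate}\label{app:rate}

Assume (i)--(iii). Constants $C$ depend only on the parameters listed in Theorem \ref{th:rate}, and on $K$ in the next lemma. Write $a_z=a(e(z))$ and $b_z=b(e(z))$.

Errors in edge costs add up along a path, and nothing limits the number of edges in a shortest path. The next lemma controls this accumulation.

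\begin{lemma}\label{lem:stable}
Let $0<r\le1/2$ and $\epsilon=Kr^\beta$. Suppose a profile $G$ satisfies, for all $z\in\cS_t$ and all $I$,
\begin{equation}\label{eq:approx}
a_zF(z,I)-\epsilon\,(F(z,I)+r)\le G(z,I)\le b_zF(z,I)+\epsilon\,(F(z,I)+r).
\end{equation}
Then $\mu_{\oG_t}-\Delta\le\mu_G\le\mu_{\uG_t}+\Delta$ on $\cX$, where $\Delta=Cr^\beta\log(2/r)$.
\end{lemma}

\begin{proof}
By continuity, elements of $\cG_t$ satisfy \eqref{eq:msm} at every point of $\cS_t$. Conversely, if a profile does so, its right-continuous version is in $\cG_t$. Form $U$ and $V$ from the constraints \eqref{eq:msm} on $Z=\cS_t$. By Lemma \ref{lem:path}, they have the same means as $\oG_t$ and $\uG_t$. In this graph the cheapest edge from $(z,y)$ to $(z,y')$ costs $\max\{a_zu,b_zu\}$, where $u=F(z,y')-F(z,y)$. We use no other vertical edges.

We show that $G\le U+\Delta$. By \eqref{eq:extend} it suffices to consider $p\in\cS_t\times\R$. Choose a path $p_0,\dots,p_k=p$ from a labelled vertex, with $p_i=(z_i,y_i)$. Let $v_i$ be the label of $p_0$ plus the cost of the first $i$ edges, and choose the path so that $v_k\le U(p)+r$. Since $U(p)\le U(p_i)+v_k-v_i$, we have $v_i\le U(p_i)+r$ for all $i$. Let $\phi_i=|F(z_i,y_i)-F(z_i,y_{i-1})|$, which is zero for horizontal edges.

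\emph{Step 1: the slack bounds the horizontal length.} By (iii) there is a profile $G^*$ that is feasible for $(\Gamma-s,L-s)$. Put $R_i=v_i-G^*(p_i)$. Then $R_0=0$ and $R_k\le1+r$. Compare each edge cost with its value at the smaller parameters. A horizontal edge increases $R_i$ by at least $s\rho(z_{i-1},z_i)$. Lowering $\Gamma$ by $s$ lowers $b(e)$ by $s(1-e)$ and raises $a(e)$ by at least $s(1-e)/\Gamma^2$. So for a vertical edge
\begin{equation}\label{eq:slack}
R_i-R_{i-1}\ge s\,\Gamma^{-2}(1-e(z_i))\,\phi_i .
\end{equation}
Thus $R_i$ is non-decreasing, and the total horizontal length is at most $2/s$.

\emph{Step 2: the vertical length.} Inequality \eqref{eq:slack} is weak where $e$ is close to one, but there the profile is almost identified. Both $U(z,y)$ and $G^*(z,y)$ lie between $a_zF(z,y)$ and $b_zF(z,y)$, and $b_z-a_z\le\Gamma(1-e(z))$. Hence
\[
R_i\le\Gamma(1-e(z_i))+r .
\]
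Let $j$ be the last index with $1-e(z_j)\le r$, or let $j=0$ if there is none. In either case
\begin{equation}\label{eq:start}
G(p_j)\le G^*(p_j)+\Gamma r+2\epsilon\le v_j+\Gamma r+2\epsilon,
\end{equation}
by \eqref{eq:approx} in the first case and because $p_0$ is labelled in the second. For $i>j$ we have $R_i+r\le3\Gamma(1-e(z_i))$. Then \eqref{eq:slack} gives
\begin{equation}\label{eq:vertical}
\sum_{i>j}\phi_i\le\frac{3\Gamma^3}{s}\sum_{i>j}\frac{R_i-R_{i-1}}{R_i+r}\le\frac{3\Gamma^3}{s}\sum_{i>j}\log\frac{R_i+r}{R_{i-1}+r}\le\frac{3\Gamma^3}{s}\log\frac2r .
\end{equation}

\emph{Step 3: merging edges.} Split the path after $p_j$ into blocks. A block that starts at $(z,y)$ ends with the first horizontal edge that lands farther than $r$ from $z$, or at $p$. By Step 1 there are at most $1+2/(sr)$ blocks. Consider one, ending at $(z',y')$. The function $\psi(u)=\max\{a_zu,b_zu\}+\epsilon|u|$ is subadditive. A single use of \eqref{eq:approx} at $z$ therefore gives
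\begin{align*}
G(z',y')-G(z,y)&\le L\rho(z,z')+\psi\big(F(z,y')-F(z,y)\big)+\epsilon r\\
&\le L\rho(z,z')+\sum_{i\in\text{block}}\psi\big(F(z,y_i)-F(z,y_{i-1})\big)+\epsilon r .
\end{align*}
The first term is at most the cost of the horizontal edges of the block. Each vertical edge of the block lies within $r$ of $z$. By (i), its term in the sum exceeds its cost by at most $Cr^\beta\phi_i$. Summing over blocks,
\[
G(p)-G(p_j)\le v_k-v_j+Cr^\beta\sum_{i>j}\phi_i+\epsilon r\Big(1+\frac2{sr}\Big).
\]
With \eqref{eq:start}, \eqref{eq:vertical} and $v_k\le U(p)+r$, this proves $G\le U+\Delta$.

For the other side, reverse every edge and negate the labels. The shortest-path function becomes $-V$, and vertical edges cost $\max\{-a_zu,-b_zu\}$. The same three steps, applied to $-G$, $-G^*$ and $-V$, give $-G\le-V+\Delta$. Integrating over $y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
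\emph{Coverage.} Let $z$ be an anchor and $B$ one of its pools. The law $F_B$ is a mixture of the laws $F(x,\cdot)$ with $x\in B\cap\cS_t$. So $F_B(I)$ and $F(z,I)$ agree within a factor $\exp(Mr_B^\beta)$. Also $|e_B-e(z)|\le Mr_B^\beta$, and $\log a$ and $\log b$ are $(\Gamma-1)$-Lipschitz. Every $G\in\cG_t$ satisfies \eqref{eq:msm} at $z\in\cS_t$, so on $E_n$ it satisfies \eqref{eq:est2} by \eqref{eq:cover}. Thus $\cG_t\subseteq\hG_t$ as before.

\emph{Counts.} Put $\Lambda=\log(n/\delta)$, so that $\lambda_j\le C\Lambda$ at all levels used. We may assume that $\Lambda/n$ is below a small constant, since otherwise the claim follows from $d_H\le2$. Let $r=2^{-j}$ satisfy $(\Lambda/n)^{\kappa/\beta}\le r<2(\Lambda/n)^{\kappa/\beta}$. Then
\[
1/n\le\Lambda/n\le r^{2\beta+D+1},
\]
and in particular $j\le\log_2n$. Let $h=(C_0\Lambda/n)^{1/D}$ for a large constant $C_0$. We may assume $h\le r/2$.

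By (ii), a maximal $h$-separated subset of $\cS_t$ has at most $n$ points. Consider the balls of radius $u\in\{h,r/2\}$ about these points, for both arms. By Chernoff's bound, each contains at least $cnu^D/2$ observations from its arm, except with total probability $4n\exp(-cC_0\Lambda/8)\le\delta$. Work on this event and on $E_n$. There are two consequences.
\begin{itemize}
\item The neighbourhood pool $B$ of level $j$ of any anchor contains one of the balls of radius $r/2$. Hence $\sigma_B^2\le C\Lambda/(nr^D)\le Cr^{2\beta+1}$.
\item Every point of $\cS_t$ is within $Cr^{1+\beta}$ of an anchor. For known supports this follows from $1/n\le r^{1+\beta}$. Otherwise an observation lies within $2h$, and $\Lambda/n\le r^{(1+\beta)D}$ by the choice of $\kappa$.
\end{itemize}

\emph{Approximate feasibility.} Let $G\in\hG_t$ and $z\in\cS_t$. Take an anchor $z'$ within $Cr^{1+\beta}$ of $z$, and its neighbourhood pool $B$ of level $j$. On $E_n$,
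\[
\Big|\Big(\sqrt{\widehat F_B(I)}\pm\sigma_B\Big)_+^2-F_B(I)\Big|\le4\sigma_B\sqrt{F_B(I)}+4\sigma_B^2\le Cr^\beta(F_B(I)+r).
\]
The pool lies within $Cr$ of $z$. So $|e_B^--e(z)|\le Cr^\beta$ and $\theta_B\le1+Cr^\beta$, and $F_B(I)$ agrees with $F(z,I)$ within a factor $1+Cr^\beta$. Finally, $|G(z,I)-G(z',I)|\le Cr^{1+\beta}$. Constraint \eqref{eq:est2} at $z'$ therefore implies \eqref{eq:approx} at $z$, with a constant $K$. Apply Lemma \ref{lem:stable} to the extreme elements of $\hG_0$ and $\hG_1$. Together with coverage, this bounds $d_H$ by $Cr^\beta\log(2/r)$ at every $x$, as claimed.
\end{proof}

\section{Lower Bounds on the Rate}\label{app:lower}

\subsection{A Law with Many Shortest Paths}

In all laws below, $e_1=1/2$ and control outcomes are uniform on $[0,1]$. The point $x_0$ is always in the support. The pointwise bounds for the control arm are constant in $x$ and hence feasible, so $\uG_0(x_0,\cdot)$ is the same for all these laws. Only $\oG_1(x_0,\cdot)$ affects $\underline\tau(x_0)$.

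Write $b=b(1/2)>1$ and $\Psi=\Psi_{1/2}$, and put
\[
q=\frac1{3(1+\Gamma)},\qquad\zeta=\min\Big\{\frac18,\frac{bq}{2L}\Big\},\qquad s=\min\Big\{\Gamma-1,\frac{L-L/b}{2}\Big\}.
\]
Then $3q\le1/2$, and $\Psi(y)=by$ for $0\le y\le3q$. Let $\ell:\cX\to[-\zeta,\zeta]$ be $1$-Lipschitz with $\ell(x_0)=0$. Let $\chi$ be piecewise linear with values $0,1,1,0$ at $0,q,2q,3q$, and zero afterwards. The base law of the treated outcome is
\[
F^0(x,y)=y+\frac Lb\,\ell(x)\chi(y),\qquad0\le y\le1 .
\]
Its density $f^0$ lies in $[1/2,3/2]$, is $L/(bq)$-Lipschitz in $x$, and equals $1$ on $(q,2q)$ and on $(1/2,1)$.

We will perturb $f^0$ by functions that tend to zero uniformly and are $\beta$-H\"older in $x$ with constant at most $2$. The perturbed densities are eventually at least $1/4$, so (i) holds with a fixed $M$. The perturbed distribution functions $F_1$ will be $(L/b+o(1))$-Lipschitz on the support. Then (iii) holds eventually: take $G^*=F_t$ on the support and extend it by \eqref{eq:extend}.

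We use two facts. First, by \eqref{eq:psi},
\begin{equation}\label{eq:fact1}
\oG_1(x_0,y)\le\Psi(F_1(x_0,y)),\quad\text{with equality if $F_1$ is $(L/b)$-Lipschitz on $\cS_1$}.
\end{equation}
Indeed, in that case $\Psi\circ F_1$ is $L$-Lipschitz on $\cS_1$, satisfies \eqref{eq:msm}, and extends to a profile.

Second, split $(q,2q]$ into consecutive equal intervals $I_1,\dots,I_k$. Suppose that support points $z_1,\dots,z_k$ and $z_{k+1}=x_0$ satisfy $\rho(z_i,z_{i+1})=\ell(z_{i+1})-\ell(z_i)$. Suppose also that the density at $z_i$ equals $1-r^\beta$ on $I_i$, and that the density is unperturbed on $[0,q]\cup(2q,3q]$. Follow the path that climbs to $q$ at $z_1$, crosses each $I_i$ at $z_i$, and finishes at $x_0$. For $y\in[2q,3q]$ it gives
\begin{equation}\label{eq:fact2}
\oG_1(x_0,y)\le\big(bq+L\ell(z_1)\big)+bq(1-r^\beta)-L\ell(z_1)+b(y-2q)=\Psi(y)-bqr^\beta .
\end{equation}

\subsection{Proof of Theorem \ref{th:lower}(a)}

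We hide a thin tube of reduced density along a random path. The second-moment argument follows the lower bound for path detection in \cite{maze}. The prior is a continuous version of the unpredictable walks of \cite{bpp,hm}.

\emph{The alternatives.} Let $X$ be uniform, let $u_1$ be the first coordinate vector, and let $\ell(x)$ be $(x-x_0)_1$ clipped to $[-\zeta,\zeta]$. Call the base law $P^0$. Put $k=2^J$ and $r=\zeta/(5k)$. For a sequence $\Xi$ with $\Xi_0=0$ and increments in $[-1,1]^d$, define for $1\le i\le k$
\[
z_i=x_0+r\big((3i-5k)u_1+\Xi_i\big),\qquad\varphi_i(x)=r^\beta\big(1-\rho(x,z_i)/r\big)_+ .
\]
The first coordinate of $z_{i+1}-z_i$ is at least $2r$, and the others are at most $r$ in absolute value. So the sets $\{\varphi_i>0\}$ are disjoint. The first coordinate of $x_0-z_k$ is at least $kr$, and the others are at most $kr$ in absolute value. No $\ell(z_i)$ is clipped. Hence the points satisfy the distance condition of \eqref{eq:fact2}. Let $P^\Xi$ have treated density
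\[
f^\Xi(x,y)=f^0(x,y)-\sum_{i=1}^k\varphi_i(x)\Big(\one_{I_i}(y)-\frac{2q}{k}\one_{(1/2,1]}(y)\Big).
\]
The perturbation integrates to zero in $y$ and has H\"older constant at most $1$. It changes the Lipschitz constant of the distribution function by at most $r^{\beta-1}q/k=O(r^\beta)$. So $P^0$ and all $P^\Xi$ belong to $\mathcal P_0$ for large $k$. Since $F_1(x_0,y)=y$ under all these laws, \eqref{eq:fact1} and \eqref{eq:fact2} give
\begin{equation}\label{eq:gap}
\underline\tau_{P^\Xi}(x_0)\ge\underline\tau_{P^0}(x_0)+bq^2r^\beta .
\end{equation}

\emph{The second moment.} For two sequences $\Xi,\Xi'$, let $H$ be the number of $i\in\{1,\dots,k\}$ with $\|\Xi_i-\Xi_i'\|_\infty\le2$. Only for these $i$ can $\varphi_i\varphi_i'$ be non-zero. Therefore
\[
\iint\frac{(f^\Xi-f^0)(f^{\Xi'}-f^0)}{f^0}\,dx\,dy\le\Big(\frac qkH+\frac{2q^2}{k}\Big)r^{2\beta}(2r)^d\le C_1r^{2\beta+d+1}(H+1),
\]
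where the term from $(1/2,1]$ is bounded by Cauchy--Schwarz. Put $\eta=C_1nr^{2\beta+d+1}$. For any prior on $\Xi$, the chi-squared divergence of the mixture of $(P^\Xi)^{n}$ from $(P^0)^n$ is then at most $\E\exp(\eta(H+1))-1$, with $\Xi,\Xi'$ drawn independently.

\emph{The prior.} Let $\xi_{j,l}$ be independent and uniform on $[-1,1]^d$, and set
\[
\Xi_i-\Xi_{i-1}=\sum_{j=0}^J\omega_j\,\xi_{j,\lceil i/2^j\rceil},\qquad
\omega_j=\begin{cases}1/((j+1)(j+2)),&d\ge2,\\1/(J+1),&d=1.\end{cases}
\]
The weights sum to at most one. Let $\mathcal F_i$ be generated by the variables used in the first $i$ steps. Suppose $2^{j+1}-1\le i'-i<2^{j+2}-1$. Then $\{i+1,\dots,i'\}$ contains all $2^j$ steps that use some $\xi_{j,l}$. This variable is independent of $\mathcal F_i$ and enters $\Xi_{i'}$ with coefficient $2^j\omega_j$. So for each fixed $\Xi'$ and each $i\ge0$,
\[
\sum_{i<i'\le k}P\big(\|\Xi_{i'}-\Xi'_{i'}\|_\infty\le2\mid\mathcal F_i\big)\le A:=\sum_{j=0}^J2^{j+1}\Big(\frac{2}{2^j\omega_j}\Big)^d .
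\]
We have $1\le A=O(1)$ for $d\ge2$, and $A=4(J+1)^2$ for $d=1$. Conditioning successively gives $\E\binom Hm\le A^m$ for every $m$. Hence
\[
\E\exp(\eta H)=\sum_{m\ge0}(\exp(\eta)-1)^m\,\E\binom Hm\le\sum_{m\ge0}\big((\exp(\eta)-1)A\big)^m .
\]

Take the least $J$ with $\eta A\le1/16$; it tends to infinity with $n$. The divergence is at most $\frac87\exp(1/16)-1<1/4$, so the total variation distance is at most $1/4$. By \eqref{eq:gap} and Le Cam's testing argument, $\mathcal R_n(\mathcal P_0)\ge\frac3{16}bq^2r^\beta$. Finally, $r\asymp n^{-1/(2\beta+d+1)}$ for $d\ge2$, and $r\asymp(n\log^2n)^{-1/(2\beta+2)}$ for $d=1$. \qed

\subsection{Proof of Theorem \ref{th:lower}(b)}

Here we keep the outcome laws fixed and hide points of the support. Their masses are disguised by moment matching, as in support-size estimation \cite{wy}.

\emph{The alternatives.} Let $\ell(x)$ be the average of the first two coordinates of $x-x_0$, clipped to $[-\zeta,\zeta]$. For large even $k$, put $r=\zeta/k$ and $h=2bqr^\beta/(Lk)$, so that $h\asymp r^{1+\beta}$ and $h\le r$. Define
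\[
z_i=x_0-(k-i)r\,(1,1,0,\dots,0)\quad(1\le i\le k),\qquad z_i'=z_i+h\,(1,-1,0,\dots,0)\quad(i\text{ odd}).
\]
Fix an integer $m$, and choose $W_i\in\{0,\dots,m+1\}$ for odd $i$. For even $i$, the law of $X$ has mass $1/k$ at $z_i$. For odd $i$, it has mass $W_ih^d$ at $z_i$ and $1/k-W_ih^d$ at $z_i'$. At both $z_i$ and $z_i'$ the treated density is
\[
f^0(z_i,y)-r^\beta\sum_{j=1}^k(-1)^{i+j}\one_{I_j}(y).
\]
The distribution function is thus perturbed by $(-1)^i$ times a fixed function, which vanishes outside $[q,2q]$ and has absolute value at most $qr^\beta/k$. Points with different indices are at least $r$ apart. So the H\"older constant of the perturbation is at most $2$, and $F_1$ is $(L/b+O(r^\beta))$-Lipschitz on the support.

To check (ii), note that every support point has mass at least $h^d$. This settles radii $u<h$. For $h\le u\le1$, a ball about a point of index $i$ contains all points with index within $u/(2r)$ of $i$. Its mass is at least $\min\{1,u/(2\zeta)\}\ge u^d$. Each arm receives half of it. So all these laws belong to $\mathcal P$.

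\emph{The gap.} By continuity, \eqref{eq:msm} holds at every support point, so $\underline\tau(x_0)$ depends on $W$ only through the set $O=\{i:W_i>0\}$. Call this value $\Phi(O)$. If $O$ is empty, then $F_1$ is $(L/b)$-Lipschitz on the support. Indeed, the perturbations cancel between indices of equal parity, while for odd $i$ and even $j$
\[
|F_1(z_i',y)-F_1(z_j,y)|\le\frac Lb|i-j|r+\frac{2qr^\beta}{k}=\frac Lb\big(|i-j|r+h\big)=\frac Lb\rho(z_i',z_j).
\]
So equality holds in \eqref{eq:fact1}. If $O$ contains every odd index, then \eqref{eq:fact2} applies to $z_1,\dots,z_k$. Since $F_1(x_0,\cdot)$ does not depend on $W$ and equals $y$ on $[2q,3q]$,
\begin{equation}\label{eq:gap2}
\Phi(\text{all odd indices})-\Phi(\emptyset)\ge bq^2r^\beta .
\end{equation}

\emph{Two close priors.} For $p\in[0,1]$, define priors $\pi_p$ and $\pi_p'$ under which the $W_i$ are independent. Each $W_i$ is zero with probability $1-p$. Otherwise it is $\mathrm{Bin}(m+1,1/2)$, conditioned to be odd under $\pi_p$ and even under $\pi_p'$. The first $m$ moments agree, because $\sum_j(-1)^j\binom{m+1}{j}j^l=0$ for $l\le m$. The probability that $W_i>0$ is $p$ under $\pi_p$ and $p(1-2^{-m})$ under $\pi_p'$.

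The indices of the observations, and their treatments and outcomes, have a law that does not depend on $W$. Condition on them, and let $n_i$ observations have index $i$. For odd $i$, the number located at $z_i$ is $\mathrm{Bin}(n_i,\vartheta_i)$ with $\vartheta_i=kW_ih^d$. These numbers are independent and sufficient for $W$. Under either prior, the probability that the $i$th number equals $j$ is
\[
\sum_{l\ge j}(-1)^{l-j}\binom lj\binom{n_i}{l}\E\vartheta_i^l .
\]
The terms with $l\le m$ agree under the two priors. Since $\E\binom{n_i}l\le(n/k)^l/l!$, the total variation distance between the two laws of the data is at most
\[
\varepsilon_n:=k\sum_{l>m}\frac{(2(m+1)nh^d)^l}{l!}.
\]
We may assume $\gamma\le1$. Choose $k\asymp n^{(1+\gamma)/((1+\beta)d)}$ and $m\ge3/\gamma$. Then $k=O(n)$ and $nh^d\asymp n^{-\gamma}$, so $\varepsilon_n=O(n^{-2})$.

\emph{Chaining the priors.} Let $g(p)$ be the mean of $\Phi(O)$ when each odd index is included independently with probability $p$. Take an estimator with worst-case risk $R$; we may assume that its values lie in $[-1,1]$. Its mean is within $R$ of $g(p)$ under $\pi_p$, and within $R$ of $g(p(1-2^{-m}))$ under $\pi_p'$. Hence
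\[
|g(p)-g(p(1-2^{-m}))|\le2R+2\varepsilon_n .
\]
Apply this $l^*=\lceil3\cdot2^m\log k\rceil$ times, starting from $p=1$. The final $p$ is at most $k^{-3}$, so the final $g(p)$ is within $2k^{-2}$ of $\Phi(\emptyset)$. By \eqref{eq:gap2},
\[
bq^2r^\beta-2k^{-2}\le2l^*(R+\varepsilon_n).
\]
Both $k^{-2}$ and $l^*\varepsilon_n$ are $o(r^\beta)$. Therefore $R$ is at least a constant times $n^{-\beta(1+\gamma)/((1+\beta)d)}/\log n$. As $\beta/((1+\beta)d)<1$, this exceeds $n^{-\beta/((1+\beta)d)-\gamma}$ for large $n$. \qed

\end{document}
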